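\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Sym}{\mathbb{S}^{p\times p}}
\newcommand{\T}{\mathcal{T}^*}
\newcommand{\I}{\mathcal{I}^*}
\newcommand{\Off}{\mathbf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof of Selection Consistency for Sparse Structures and Communities in Gaussian Graphical Models}}
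\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities in a Gaussian graphical model can be described by writing the precision matrix as a sparse matrix plus a block-diagonal matrix of low rank. Shi, Wang and Ying showed that, under an adaptive irrepresentability condition, a penalized likelihood problem has a unique solution that recovers the signs of both parts and the rank of the second, with probability tending to one. We give a short, self-contained proof of their theorem. A single inequality locates all solutions and then excludes false edges, false links between communities and excess rank together. Uniqueness follows because all solutions have the same signs and rank. The proof uses linear algebra, convexity and the first-order expansion of a matrix inverse. It needs no eigengap assumption and covers every tuning sequence with $n^{-1/2}\ll\gamma_n\ll1$.
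\end{abstract}

\section{Introduction}

Sparse plus low-rank decompositions of a precision matrix separate direct interactions from the effects of shared factors \citep{cpw2012}. \cite{swy} take the low-rank part to be block diagonal, with one block for each community. They estimate the two parts by adding to the usual $\ell_1$ and nuclear norm penalties an adaptive $\ell_1$ penalty \citep{zou2006,huang2008} on the low-rank part. Their main result, Theorem~2, gives uniqueness, a convergence rate, and sign and rank consistency in fixed dimension. All numbering and comparisons below refer to the arXiv version of their paper.

Results of this type are usually proved by constructing a primal-dual witness \citep{ravikumar2011,cpw2012,chen2016}. One solves the problem over matrices with the correct structure and then certifies that solution for the full problem. Matrices of fixed rank form a curved set, so the restricted problem is not convex and its tangent space moves with the solution. The proof of \cite{swy} handles this with eigenvector perturbation, a contraction mapping and eleven lemmas, four of whose proofs are referred to \cite{chen2016}. The recent finite-sample analysis of a related estimator by \cite{peng2026} also builds a witness, using a chart of the rank variety and Brouwer's theorem. \cite{vaiter2018} treat general regularizers by restricting to a manifold and applying the theory of partial smoothness.

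Our argument is closer to a second line of work, which studies the unrestricted solutions directly. Following \cite{knight2000}, \cite{bach2008} divides the estimation error by the tuning parameter, finds its limit, and deduces rank consistency for trace norm regression. \cite{fadili2019} deduce the structure of solutions from the convergence of primal and dual variables. These results concern least squares, and their irrepresentability conditions are for a fixed penalty. In the present problem the Hessian in the two matrix variables is singular, two penalties act on the same matrix, and the random weights need not converge.

This paper carries out the direct approach in three short steps.
\begin{enumerate}
\item We center the objective at the first-order bias of the estimator. Up to a small error, it becomes a quadratic form plus a term that dominates the distance to one fixed subspace. This gives existence and the rate.
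\item We prune a solution by deleting its false edges, removing a rank-one term from its low-rank part, and keeping only the diagonal blocks of what remains. Pruning preserves semidefiniteness, and the inequality from the first step makes it a descent direction unless it changes nothing. This gives both sign patterns and the rank.
\item If there were two solutions, their common signs and rank would allow the segment between them to be extended within the solution set. Compactness then gives uniqueness.
\end{enumerate}
No restricted problem, fixed-point theorem, moving tangent space or subdifferential formula is needed. In particular, pruning removes the need to split a dual variable between the two penalties on the low-rank part, one of the two difficulties singled out by \cite{swy}.

Besides the rescaling, several ingredients have known sources. Our inequality is an instance of the lower bound on a Bregman distance given by a strict dual certificate \citep{grasmair2011,fadili2013}. Trapping a minimizer inside a sphere and then testing its zeros by a derivative is the method of \cite{fan2001}. Perturbing a semidefinite matrix within its range is standard in semidefinite programming \citep{pataki1998}.

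Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

\subsection{Notation}

Let $\Sym$ be the space of symmetric matrices with inner product $\langle A,B\rangle=\tr(AB)$. We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a pair of matrices, and $\|\cdot\|_2$ for the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\odot$ and the function $\sign$ are entrywise, with $\sign(0)=0$. The matrix $\Off(M)$ is $M$ with its diagonal set to zero. For a set $J$ of index pairs, $M_J$ is $M$ with all entries outside $J$ set to zero. The orthogonal projection onto a subspace $\mathcal{U}$ is $\mathcal{P}_{\mathcal{U}}$. Finally, $x_n\lesssim_P y_n$ means that $\mathbb{P}(x_n\le Cy_n)\to1$ for some constant $C$.

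\section{Graphical model and penalized estimator}\label{sec:model}

We observe $\boldsymbol{X}=\boldsymbol{C}B^*+\boldsymbol{R}\in\mathbb{R}^{n\times p}$, where $\boldsymbol{C}\in\mathbb{R}^{n\times q}$ is a fixed design and the rows of $\boldsymbol{R}$ are independent $\mathcal{N}(0,\Sigma^*)$ vectors. The dimensions $p,q$ and the parameters stay fixed as $n\to\infty$. The precision matrix is
\[
\Theta^*=(\Sigma^*)^{-1}=S^*+L^*,\qquad L^*\succeq0,\qquad \rank(L^*)=r .
\]
Let $\Pi$ be the orthogonal projector onto the column space of $\boldsymbol{C}$. The residual covariance and the loss are
\[
\widehat\Sigma=\tfrac1n\boldsymbol{X}^T(I-\Pi)\boldsymbol{X},\qquad
\ell_n(\Theta)=-\log\det\Theta+\langle\widehat\Sigma,\Theta\rangle .
\]
The estimator of \cite{swy} solves the following convex problem over $S,L\in\Sym$:
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\quad&F_n(S,L)=\ell_n(S+L)+\gamma_n\|\Off(S)\|_1+\delta_n\tr(L)+\tau_n\sum_{i,j}w_{ij}|L_{ij}|\\
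\text{s.t.}\quad&S+L\succ0,\quad L\succeq0 .
\end{aligned}
\end{equation}
On the feasible set $\tr(L)$ is the nuclear norm of $L$. The weights are $w_{ij}=1/|\tilde w_{ij}|$, where $\widetilde W_n=(\tilde w_{ij})$ is an initial estimator that may use the same data. Infinite weights are allowed, with $\infty\cdot0=0$.

\section{Theoretical properties}\label{sec:theory}

The five assumptions below are those of \cite{swy}, with the same numbers.

\subsection{Identifiability}

\begin{assumption}\label{A:block}
(1) The nonzero eigenvalues of $L^*$ are distinct.
(2) The support of $L^*$ is $J=\bigcup_{k=1}^m\mathcal{C}_k\times\mathcal{C}_k$, where the communities $\mathcal{C}_1,\dots,\mathcal{C}_m$ partition $\{1,\dots,p\}$.
\end{assumption}

Part (1) is used only in Corollary~\ref{cor}. By part (2), $M_J$ consists of the diagonal blocks of $M$, so
\begin{equation}\label{eq:pinch}
M\succeq0\quad\Longrightarrow\quad M_J\succeq0 .
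\end{equation}
Let $P$ be the orthogonal projector onto the range of $L^*$, and let $Q=I-P$. These matrices and the pseudoinverse $(L^*)^+$ are block diagonal. Let $N=\{(i,j):i\ne j,\ S^*_{ij}=0\}$. The tangent spaces at the true parameter are
\begin{align*}
\Omega^*&=\{M\in\Sym:M_N=0\},\\
\T&=\{YL^*+L^*Y^T:Y=Y_J\in\mathbb{R}^{p\times p}\}=\{M\in\Sym:M_{J^c}=0,\ QMQ=0\}.
\end{align*}
In the last equality, the inclusion from left to right holds because $QL^*=0$. For the other inclusion take $Y=(I-P/2)M(L^*)^+$, which gives $YL^*+L^*Y^T=M-QMQ$. Note that $(S^*,L^*)\in\Omega^*\times\T$.

The maps $M\mapsto M_J$ and $M\mapsto QMQ$ are commuting orthogonal projections. Hence $\mathcal{P}_{\T}(M)=M_J-QM_JQ$, and the component of a pair $(S,L)$ orthogonal to $\Omega^*\times\T$ is
\begin{equation}\label{eq:perp}
(S,L)^\perp=(S_N,\ L_{J^c}+QL_JQ).
\end{equation}

\begin{assumption}\label{A:trans}
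$\Omega^*\cap\T=\{0\}$.
\end{assumption}

\subsection{Asymptotic analysis}

The next two assumptions concern the design and the initial estimator.

\begin{assumption}\label{A:design}
The matrix $\boldsymbol{C}^T\boldsymbol{C}/n$ has a positive definite limit.
\end{assumption}

\begin{assumption}\label{A:weights}
There are a sequence $r_n\to\infty$, a constant $\alpha\in(0,1)$ and nonrandom matrices $\Lambda_n$ with
\[
\|\widetilde W_n-\Lambda_n\|_\infty=O_P(r_n^{-1}),\quad
\max_{(i,j)\notin J}|(\Lambda_n)_{ij}|=O(r_n^{\alpha-1}),\quad
\max_{(i,j)\in J}|(\Lambda_n)_{ij}|^{-1}=o(r_n^{1-\alpha}).
\]
\end{assumption}

The Fisher information is the positive definite operator $\I(M)=\Sigma^*M\Sigma^*$. Define a linear map of $\Omega^*\times\T$ into itself by
\[
\mathbf{G}(S,L)=\big(\mathcal{P}_{\Omega^*}\I(S+L),\ \mathcal{P}_{\T}\I(S+L)\big).
\]
If $\mathbf{G}(S,L)=0$, pairing with $(S,L)$ gives $\langle S+L,\I(S+L)\rangle=0$. Then $S=-L$, and both vanish by Assumption~\ref{A:trans}. So $\mathbf{G}$ is invertible. For constants $\rho_1,\rho_2>0$, put
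\[
D=(D_1,D_2)=\mathbf{G}^{-1}\big(\sign(\Off(S^*)),\ \rho_1P\big),\qquad Z=\I(D_1+D_2).
\]
These matrices do not depend on $n$, and by construction
\begin{equation}\label{eq:Z}
Z-Z_N=\sign(\Off(S^*)),\qquad Z_J-QZ_JQ=\rho_1P .
\end{equation}
Written out with \eqref{eq:perp}, the adaptive irrepresentability condition is as follows.

\begin{assumption}\label{A:irrep}
$\limsup_{n\to\infty}h_n<1$, where
\[
h_n=\max\left\{\|Z_N\|_\infty,\ \frac{\|QZ_JQ\|_2}{\rho_1},\ \frac{r_n^{1-\alpha}\|\Lambda_n\odot Z_{J^c}\|_\infty}{\rho_2}\right\}.
\]
\end{assumption}

\begin{remark}\label{rem:limsup}
\cite{swy} require $h_n<1$ ``as $n\to\infty$'', and their proof uses a fixed margin below one. The upper limit makes this explicit. Appendix~\ref{app:examples} shows that the theorem fails if one asks only that $h_n<1$ for each large $n$.
\end{remark}

\begin{theorem}\label{thm}
Let Assumptions \ref{A:block}(2) and \ref{A:trans}--\ref{A:irrep} hold. Suppose that $\gamma_n\to0$, $\sqrt n\,\gamma_n\to\infty$, $\delta_n=\rho_1\gamma_n$ and $\tau_n=\rho_2\gamma_n/r_n^{1-\alpha}$. With probability tending to one, problem \eqref{eq:problem} has exactly one solution $(\hS,\hL)$, this solution satisfies
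\begin{equation}\label{eq:pattern}
\sign(\Off(\hS))=\sign(\Off(S^*)),\qquad \sign(\hL)=\sign(L^*),\qquad \rank(\hL)=r,
\end{equation}
and $\sign(\hS_{ii})=\sign(S^*_{ii})$ whenever $S^*_{ii}\ne0$. Moreover,
\begin{equation}\label{eq:expansion}
(\hS,\hL)=(S^*,L^*)-\gamma_nD+o_P(\gamma_n).
\end{equation}
In particular, $\|\hS-S^*\|_\infty\lesssim_P\gamma_n$ and $\|\hL-L^*\|_\infty\lesssim_P\gamma_n$.
\end{theorem}

Taking $\gamma_n\asymp n^{-1/2+\eta}$ with any $0<\eta<1/2$ gives Theorem~2 of \cite{swy}, whose stated error bound is $n^{-1/2+2\eta}$. A first-order expansion, and with it the bound $\gamma_n$, already appears inside their proof.

\begin{remark}\label{rem:diag}
The original statement reads $\sign(\hS)=\sign(S^*)$. Theorem~\ref{thm} gives exactly this when $S^*$ has no zero on its diagonal, for example when $S^*\succ0$. That condition is implicit in the original statement. The diagonal of $S$ is not penalized, and Appendix~\ref{app:examples} gives a model that satisfies all five assumptions but has a diagonal zero that is not recovered.
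\end{remark}

\cite{swy} obtain their Theorem~3, on eigenvectors, from the proof of their Theorem~2. It also follows from the statement of Theorem~\ref{thm}.

\begin{corollary}\label{cor}
Suppose in addition that Assumption~\ref{A:block}(1) holds. For $k\le r$, let $\hat u_k$ and $u_k^*$ be unit eigenvectors for the $k$-th largest eigenvalues of $\hL$ and $L^*$, with $\hat u_k^Tu_k^*\ge0$. Then $\|\hat u_k-u_k^*\|\lesssim_P\gamma_n$. With probability tending to one, both vectors vanish outside one and the same community.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have proved the consistency theorem of \cite{swy} by working with the solutions of the original convex problem. The curvature of the rank constraint enters only through one explicit comparison point, and the two penalties on $L$ are handled together through \eqref{eq:pinch}. As in the original theorem, the dimension is fixed. A version with growing $p$ would require tracking how the constants depend on the model, which we have not done.

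\appendix
\numberwithin{equation}{section}
\section{Technical Details}\label{app}

\subsection{Proof of Theorem \ref{thm}}

\textbf{Proof strategy.} We split the rescaled objective into a smooth part and a nonsmooth part $\Psi$. Lemma~\ref{lem:sharp} bounds $\Psi$ from below, and Lemma~\ref{lem:split} approximates the smooth part. Steps 1--3 then locate the solutions, identify their structure and prove uniqueness. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsubsection{Lemmas}

Write $\gamma=\gamma_n$ and $v_{ij}=\tau_nw_{ij}/\gamma$, and collect all the small quantities in
\[
\eps=\gamma+\gamma^{-1}\|\widehat\Sigma-\Sigma^*\|+\max_{(i,j)\in J}v_{ij}.
\]
Put $K=\rho_1I-Z_J$ and
\[
\Psi(S,L)=\sum_{(i,j)\in N}\big(|S_{ij}|-Z_{ij}S_{ij}\big)+\sum_{(i,j)\notin J}\big(v_{ij}|L_{ij}|-Z_{ij}L_{ij}\big)+\langle K,L\rangle .
\]
By \eqref{eq:Z}, $K=\rho_1Q-QZ_JQ$, so $\langle K,L\rangle=\langle K,QL_JQ\rangle$. Thus $\Psi$ is unchanged by adding an element of $\Omega^*\times\T$ to its argument. It is also positively homogeneous.

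\begin{lemma}\label{lem:sharp}
We have $\eps=o_P(1)$. There is a constant $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:sharp}
\Psi(S,L)\ge c\,\|(S,L)^\perp\|\qquad\text{for all }S,L\in\Sym\text{ with }QL_JQ\succeq0 .
\end{equation}
\end{lemma}

From now on we work on the event that \eqref{eq:sharp} holds and $\eps$ is below a sufficiently small constant. Its probability tends to one. The rest of the argument is deterministic, and all constants, including those in $O(\cdot)$, depend only on $S^*,L^*,\rho_1$ and $c$.

Change variables from $(S,L)$ to $H=(H_1,H_2)$ by
\begin{equation}\label{eq:H}
(S,L)=(S^*,L^*)-\gamma D+\gamma H ,
\end{equation}
and call $H$ feasible if $(S,L)$ is. When $\|H\|\le1$, the pair $(S,L)$ is within $O(\gamma)$ of $(S^*,L^*)$. On this unit ball, therefore,
\begin{equation}\label{eq:near}
S+L\succ0,\quad \rank(L)\ge r,\quad\text{and the nonzero entries of $S^*,L^*$ keep their signs in $S,L$.}
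\end{equation}
Define
\[
f(H)=\gamma^{-2}F_n(S,L),\qquad \phi(H)=\tfrac12\big\langle H_1+H_2,\ \I(H_1+H_2)\big\rangle .
\]

\begin{lemma}\label{lem:split}
On the ball $\|H\|\le1$ we have $f=g+\Psi$, where $g$ is smooth and $\nabla g=\nabla\phi+O(\eps)$ uniformly.
\end{lemma}

\subsubsection{Step 1: existence and rate}

Integrating the gradient in Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:value}
f(H)=g(0)+\phi(H)+\Psi(H)+O(\eps),\qquad \|H\|\le1 .
\end{equation}
The nonnegative quadratic form $\phi(H)+c\|H^\perp\|^2$ vanishes only if $H_1=-H_2\in\Omega^*\cap\T$. By Assumption~\ref{A:trans}, it is at least $\kappa\|H\|^2$ for a constant $\kappa>0$. If $H$ is feasible, then $Q(H_2)_JQ=\gamma^{-1}QL_JQ\succeq0$ by \eqref{eq:pinch}, so \eqref{eq:sharp} applies to $H$. Since $\|H^\perp\|\ge\|H^\perp\|^2$ on the unit ball, we obtain
\begin{equation}\label{eq:lower}
f(H)\ge g(0)+\kappa\|H\|^2-O(\eps)\qquad\text{for feasible $H$ with }\|H\|\le1 .
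\end{equation}

For a comparison point, write $D_2=YL^*+L^*Y^T$ with a fixed $Y=Y_J$, and take $H^0=(0,\gamma YL^*Y^T)$. This point is feasible, because it corresponds to
\[
L=(I-\gamma Y)L^*(I-\gamma Y)^T\succeq0 .
\]
We have $\|H^0\|=O(\gamma)$, and both sums in $\Psi(H^0)$ vanish. So $f(H^0)=g(0)+O(\eps)$ by \eqref{eq:value}.

Let $\mathcal{A}$ be the convex set of feasible $H$ with $f(H)\le f(H^0)$. By \eqref{eq:lower}, its points in the unit ball have norm $O(\sqrt\eps)$, so it does not meet the unit sphere. As it contains $H^0$, it lies inside the ball. There $f$ is lower semicontinuous and the only constraint is the closed condition $L\succeq0$, so $\mathcal{A}$ is compact. Hence the solutions of \eqref{eq:problem} form a nonempty compact convex set, and each of them satisfies
\begin{equation}\label{eq:small}
\|\hH\|=O(\sqrt\eps),\qquad\text{and so}\qquad \|\nabla g(\hH)\|=O(\sqrt\eps).
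\end{equation}
This proves \eqref{eq:expansion}. By \eqref{eq:near}, it also proves the claim about the diagonal of $\hS$.

\subsubsection{Step 2: signs and rank}

Let $(\hS,\hL)$ be any solution, and let $u$ be any vector in $\ker L^*$ with $uu^T\preceq\hL$. The choice $u=0$ is allowed. We move toward the pruned pair
\[
\big(\hS-\hS_N,\ (\hL-uu^T)_J\big),
\]
whose second component is positive semidefinite by \eqref{eq:pinch}. In the coordinates \eqref{eq:H} this pair is $\hH-E$, where
\[
E=(E_1,E_2)=\gamma^{-1}\big(\hS_N,\ \hL_{J^c}+(uu^T)_J\big).
\]
So $\hH-tE$ is feasible and lies in the unit ball for small $t>0$.

Since $Qu=u$, we have $Q(uu^T)_JQ=(uu^T)_J\succeq0$. Hence $E^\perp=E$, and \eqref{eq:sharp} gives $\Psi(E)\ge c\|E\|$. Also $E_1$ agrees with $\hH_1$ on $N$, and $E_2$ agrees with $\hH_2$ on $J^c$. Thus $\Psi(\hH-tE)=\Psi(\hH)-t\Psi(E)$ for $0\le t\le1$, with all terms finite. Optimality of $\hH$ and \eqref{eq:small} now give
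\[
0\le\frac{d}{dt}f(\hH-tE)\Big|_{t=0^+}=-\langle\nabla g(\hH),E\rangle-\Psi(E)\le\big(O(\sqrt\eps)-c\big)\|E\| .
\]
As $\eps$ is small, $E=0$. Since $J$ contains the diagonal, this means
\[
\hS_N=0,\qquad \hL_{J^c}=0,\qquad u=0 .
\]
Every sufficiently short vector $u$ in the range of $\hL$ satisfies $uu^T\preceq\hL$. That range therefore meets $\ker L^*$ only in zero, and $\rank(\hL)\le r$. Together with \eqref{eq:near}, this proves \eqref{eq:pattern} for every solution.

\subsubsection{Step 3: uniqueness}

Suppose that there is more than one solution. By compactness, choose two solutions $(S_0,L_0)$ and $(S_1,L_1)$ at maximal distance, and put $(S_t,L_t)=(1-t)(S_0,L_0)+t(S_1,L_1)$. Since $\ell_n$ is strictly convex and the penalty is convex, $S_t+L_t$ does not depend on $t$.

The midpoint is also a solution, so $L_0$, $L_{1/2}$ and $L_1$ all have rank $r$ by Step~2. Semidefiniteness gives $\ker L_{1/2}=\ker L_0\cap\ker L_1$, so the three kernels coincide. The matrix $L_1$ is positive definite on the orthogonal complement of this kernel. Hence $L_t\succeq0$ on some interval $[0,t_0]$ with $t_0>1$.

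By Step~2, the signs of $\Off(S_t)$ and $L_t$ agree at $t=0$ and $t=1$. They are therefore constant on $[0,t_0]$ if $t_0$ is close enough to $1$. On this interval $F_n(S_t,L_t)$ is then affine in $t$ with equal values at $0$ and $1$, so it is constant. Thus $(S_{t_0},L_{t_0})$ is a solution, which contradicts the maximality of the distance. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $\Delta=\|\hL-L^*\|_2\lesssim_P\gamma_n$, and let $\sigma_k^*$ be the $k$-th largest eigenvalue of $L^*$. By Weyl's inequality, corresponding eigenvalues of $\hL$ and $L^*$ differ by at most $\Delta$. So $\|(L^*-\sigma_k^*I)\hat u_k\|\le2\Delta$. Since $\sigma_k^*$ is simple, the component of $\hat u_k$ orthogonal to $u_k^*$ is $O(\Delta)$, which gives the bound.

For small $\Delta$ the $k$-th eigenvalue of $\hL$ is also simple. Both matrices are block diagonal by \eqref{eq:pattern}, so each of the two eigenvectors is supported in a single block. The blocks coincide, because otherwise the vectors would be at distance $\sqrt2$. \qed

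\subsection{Proof of Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma \ref{lem:sharp}}

We have $\widehat\Sigma=n^{-1}\boldsymbol{R}^T\boldsymbol{R}-n^{-1}\boldsymbol{R}^T\Pi\boldsymbol{R}$. The first term is $\Sigma^*+O_P(n^{-1/2})$. The matrix subtracted is positive semidefinite, with mean $q\Sigma^*/n$ for large $n$. Hence $\|\widehat\Sigma-\Sigma^*\|=O_P(n^{-1/2})=o_P(\gamma)$.

Put $\lambda_{ij}=r_n^{1-\alpha}|(\Lambda_n)_{ij}|/\rho_2$. By Assumption~\ref{A:weights},
\[
1/v_{ij}=r_n^{1-\alpha}|\tilde w_{ij}|/\rho_2=\lambda_{ij}+o_P(1).
\]
On $J$ we have $\lambda_{ij}\to\infty$, so $v_{ij}=o_P(1)$. This proves $\eps=o_P(1)$.

Off $J$, the $\lambda_{ij}$ are bounded by Assumption~\ref{A:weights}, and $\limsup_n\lambda_{ij}|Z_{ij}|<1$ by Assumption~\ref{A:irrep}. So $\limsup_n\lambda_{ij}(|Z_{ij}|+c)<1$ for some $c>0$. It follows that $v_{ij}\ge|Z_{ij}|+c$ for all $(i,j)\notin J$, with probability tending to one. After decreasing $c$, Assumption~\ref{A:irrep} also gives $|Z_{ij}|\le1-c$ on $N$ and $K=\rho_1Q-QZ_JQ\succeq cQ$. If $QL_JQ\succeq0$, these three bounds yield
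\[
\Psi(S,L)\ge c\big(\|S_N\|_1+\|L_{J^c}\|_1+\tr(QL_JQ)\big)\ge c\,\|(S,L)^\perp\| .
\]
The last step uses \eqref{eq:perp} and the inequality $\tr(M)\ge\|M\|$ for $M\succeq0$. \qed

\subsubsection{Proof of Lemma \ref{lem:split}}

By \eqref{eq:Z} and \eqref{eq:near}, $Z_{ii}=0$, and $Z_{ij}S_{ij}=|S_{ij}|$ at every off-diagonal position outside $N$. With the definition of $K$, this gives the identity
\[
\|\Off(S)\|_1+\rho_1\tr(L)+\sum_{(i,j)\notin J}v_{ij}|L_{ij}|=\langle Z,S+L\rangle+\Psi(S,L).
\]
Since $(S^*,L^*)-\gamma D\in\Omega^*\times\T$, we have $\Psi(S,L)=\gamma\Psi(H)$. Therefore $f=g+\Psi$ with
\[
g(H)=\gamma^{-2}\ell_n(S+L)+\gamma^{-1}\langle Z,S+L\rangle+\gamma^{-1}\sum_{(i,j)\in J}v_{ij}\sign(L^*_{ij})L_{ij}.
\]
The last term is affine in $H$, with gradient $O(\eps)$. Expanding the inverse at $\Theta^*$ and using $Z=\I(D_1+D_2)$ gives
\[
(S+L)^{-1}=\Sigma^*-\gamma\,\I(H_1+H_2)+\gamma Z+O(\gamma^2).
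\]
Hence, for $k=1,2$,
\[
\nabla_{H_k}g=\gamma^{-1}\big(\widehat\Sigma-(S+L)^{-1}\big)+Z+O(\eps)=\I(H_1+H_2)+O(\eps),
\]
and $\I(H_1+H_2)=\nabla_{H_k}\phi$. \qed

\subsection{Examples for Remarks \ref{rem:limsup} and \ref{rem:diag}}\label{app:examples}

These examples are not used in the proof. In both, $\one=(1,1,1)^T$, $\rho_1=\rho_2=1$, and $\widetilde W_n$ and $\Lambda_n$ equal $1$ on $J$. The design is any that satisfies Assumption~\ref{A:design}.

\paragraph{A zero on the diagonal.}
Let $p=3$, $L^*=\one\one^T$ and $S^*=\diag(0,1,1)$, so that $\Theta^*\succ0$. Here $\Omega^*$ consists of the diagonal matrices and $\T=\{y\one^T+\one y^T:y\in\mathbb{R}^3\}$. These subspaces are complementary, so \eqref{eq:Z} determines $Z$. We find $Z=(\one\one^T-I)/2=P-Q/2$. Thus $h_n=1/2$, and all five assumptions hold. Moreover,
\[
D_1+D_2=\Theta^*Z\Theta^*=\frac12\begin{pmatrix}6&8&8\\8&10&11\\8&11&10\end{pmatrix}.
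\]
Every $M\in\T$ has $M_{11}=M_{12}+M_{13}-M_{23}$, so $(D_2)_{11}=5/2$ and $(D_1)_{11}=1/2$. By \eqref{eq:expansion}, $\hS_{11}=-\gamma_n/2+o_P(\gamma_n)$. It is negative with probability tending to one, although $S^*_{11}=0$.

\paragraph{No margin in Assumption \ref{A:irrep}.}
Let $p=6$ and
\[
S^*=\begin{pmatrix}4I&\one\one^T\\\one\one^T&4I\end{pmatrix},\qquad
L^*=\begin{pmatrix}\one\one^T&0\\0&2\,\one\one^T\end{pmatrix}.
\]
Off $J$, let $(\Lambda_n)_{ij}=r_n^{\alpha-1}-r_n^{-1}$ and $\tilde w_{ij}=r_n^{\alpha-1}+r_n^{-1}$. Assumptions \ref{A:block}--\ref{A:weights} hold, and $\Omega^*$ and $\T$ are again complementary. The diagonal blocks of $Z$ are $(\one\one^T-I)/2$, and its other entries are $1$. So $h_n=1-r_n^{-\alpha}<1$ for large $n$, while $\tau_nw_{ij}<\gamma_n$ off $J$.

A feasible pair with the pattern \eqref{eq:pattern} has $L=\diag(aa^T,bb^T)$ for entrywise positive vectors $a,b$. For small $t>0$, transfer $t\,ab^T$ and its transpose from the off-diagonal blocks of $S$ to those of $L$. This preserves $S+L$, $\tr(L)$ and $L\succeq0$, and it strictly lowers the penalty. Hence no solution satisfies \eqref{eq:pattern}.

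\end{document}
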